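\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\VD}{\mathbf{V}_D}
\newcommand{\YD}{\mathbf{Y}_D}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Mr}{\mathfrak{M}_{\mathfrak{r}}}
\newcommand{\Mle}{\mathfrak{M}_{\le\mathfrak{r}}}
\newcommand{\ot}{{}_a\!\bigotimes}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the Role of the Norm in the Dirac--Frenkel Variational Principle}
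\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the norm of a tensor Banach space is seen by the
Dirac--Frenkel variational principle. We consider real or complex tensor
spaces with infinite-dimensional factors which are reflexive, strictly convex
and smooth, and whose points are separated by product functionals. We fix one
non-zero Tucker rank. For tensors of order at least three, we show that the
metric projections onto the tangent spaces of the Tucker manifold determine
the norm up to a constant factor, and that they are all linear only in a
Hilbert space. The same holds for the Hartree--Fock manifold and its bosonic
analogue. In the same orders, and in contrast with Mirsky's theorem for
matrices, two such norms with the same best approximations of bounded Tucker
rank are proportional. For order two, the projections are all linear if and
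only if the space is a Hilbert space or the norm is unitarily invariant for
some inner products on the factors. No inner product or symmetry is assumed
beforehand. Finally, in every order, the metric and the generalised
projections agree on all the tangent spaces only in a Hilbert space.
\end{abstract}

\section{Introduction}

Low-rank formats make it possible to integrate evolution equations whose
unknown depends on many variables. The solution is sought on a manifold of
tensors of fixed rank, and at each instant the vector field is replaced by its
best approximation in the tangent space. This is the Dirac--Frenkel
variational principle. It underlies the Hartree and Hartree--Fock methods of
quantum dynamics and their multi-configuration versions \cite{Lubich}, as well
as the dynamical low-rank approximation of matrices \cite{KL1} and of Tucker
tensors \cite{KL2}. In these methods the ambient space is a Hilbert space and
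the best approximation is an orthogonal projection.

\bigskip

Falc\'o, Hackbusch and Nouy \cite{FHN} carried the principle over to tensor
Banach spaces. They replace the orthogonal projection either by the metric
projection or by the generalised projection of Alber \cite{Alber}. They
observe that the manifold structure does not depend on the norm of the tensor
space, that the two projections agree in a Hilbert space, and that in other
spaces both are in general nonlinear. It is less clear how the reduced
equations themselves depend on the norm, because two classical facts point in
opposite directions.
\begin{enumerate}
\item[(a)] Best approximation from \emph{arbitrary} subspaces is rigid. It
determines the norm up to a factor \cite{Koldobsky,BT}, and in dimension at
least three it is linear only for inner product norms
\cite{Kakutani,Bohnenblust,RS}.
\item[(b)] Best approximation by \emph{low-rank matrices} is not. The
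truncated singular value decomposition is optimal in every unitarily invariant
norm \cite{Mirsky}. For an elementary reason, recalled in the proof of
Theorem~\ref{th:two}, so is the tangent space projection of \cite{KL1}.
\end{enumerate}

This leads to three questions. Can two non-proportional norms give the same
Dirac--Frenkel equations? For which norms are these equations linear in the
vector field, so that a sum of operators can be projected term by term, as is
done in computations? When do the two principles of \cite{FHN} coincide?

We have not found these questions in the literature. The closest results known
to us are the following. Ivanov, Mamaev and Nordskova \cite{IMN} prove a local
form of Kakutani's theorem, in which the contractively complemented subspaces
fill an open subset of a Grassmannian. The tangent spaces of a Tucker manifold
form a much thinner family. Facas Vicente and Vit\'oria
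\cite[Theorem 4.2]{FV} show that a crossnorm on a product of real Hilbert
spaces is the Hilbert norm if the orthogonal projections onto the lines
spanned by elementary tensors give best approximations. Their theorem needs no
smoothness, but the inner products, the crossnorm identity and the projections
are given in advance, whereas here none of them is. Finally, the known failure
of the Eckart--Young theorem in higher order \cite{dSL} concerns the existence
of best approximations, not their dependence on the norm.

\bigskip

We work with infinite-dimensional factors and one fixed non-zero Tucker rank.
The norms are \emph{admissible}: the completed tensor space is reflexive,
strictly convex and smooth, and product functionals separate its points. This
covers the Lebesgue, Sobolev and Schatten norms with exponent $1<p<\infty$.
Under these assumptions the contents are as follows.

\begin{itemize}
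\item Sect.~\ref{sec:prelim} fixes the setting and collects the properties of
the duality mapping that we need.

\item Sect.~\ref{sec:sums} is algebraic. For order $d\ge3$, we show that the
common kernel of finitely many functionals of finite rank becomes a sum of
tangent spaces after an arbitrarily small perturbation of the functionals.

\item Sect.~\ref{sec:high} treats $d\ge3$. Two norms with the same metric
projections onto the tangent spaces, or with the same best approximations of
bounded Tucker rank, are proportional (Theorem~\ref{th:determine}). The metric
projections are all linear only in a Hilbert space (Theorem~\ref{th:high}).
The statements on metric projections extend to the antisymmetric and symmetric
Hartree manifolds mentioned at the end of \cite{FHN} (Theorem~\ref{th:HF}).

\item Sect.~\ref{sec:two} treats $d=2$. The metric projections are all linear
exactly for the Hilbert norms and for the norms that are unitarily invariant
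with respect to some inner products on the factors (Theorem~\ref{th:two}).
The inner products have to be constructed from the projections.

\item Sect.~\ref{sec:general} shows, for every $d\ge2$, that the generalised
projections are all linear, or all equal to the metric ones, only in a Hilbert
space (Theorem~\ref{th:general}). It also shows that neither the infinite
dimension nor the separation hypothesis can be dropped from
Theorems~\ref{th:determine} and~\ref{th:high}.
\end{itemize}

\section{Tensor Banach spaces and their duality mappings}
\label{sec:prelim}

\subsection{Admissible norms}

Let $\K$ be $\mathbb{R}$ or $\mathbb{C}$ and let $D=\{1,\dots,d\}$, $d\ge2$.
For each $\alpha\in D$ we fix an \emph{infinite-dimensional} vector space
$V_\alpha$ and a subspace $Y_\alpha$ of its algebraic dual $V_\alpha'$ which
separates the points of $V_\alpha$. We put
\[
\VD=\ot_{\alpha\in D}V_\alpha,\qquad
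\mathbf{V}_{[\alpha]}=\ot_{\beta\ne\alpha}V_\beta,\qquad
\YD=\ot_{\alpha\in D}Y_\alpha ,
\]
and write $\langle x,y\rangle$ for the bilinear pairing. Linear functionals on
$\VD$ are identified with $d$-linear forms. Inner products are
conjugate-linear in their first argument.

A \emph{fibre} in direction $\alpha$ is a subspace $V_\alpha\otimes w$ with
$w\in\mathbf{V}_{[\alpha]}$ elementary. We use the same word in any tensor
product. A \emph{box} is a subspace $\ot_\alpha E_\alpha$ of $\YD$, where the
$E_\alpha\subset Y_\alpha$ are non-zero and finite-dimensional. Every finite
subset of $\YD$ lies in a box.

\begin{definition}\label{def:adm}
A norm $\|\cdot\|$ on $\VD$, with completion $\X$, is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $\X$ is reflexive, strictly convex and smooth;
\item[(A2)] the elements of $\YD$ are bounded functionals, and their
extensions separate the points of $\X$.
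\end{enumerate}
\end{definition}

Condition (A1) is the setting in which \cite{FHN} defines both projections. By
(A2) we may regard $\X$ as a subspace of $\YD'$. By reflexivity, $\YD$ is
dense in $\X^*$. The dual norm is written $\|\cdot\|_*$.

\begin{example}\label{ex:adm}
Let $1<p<\infty$.
\begin{enumerate}
\item[(a)] The norms of $L^p(\mathbf{I})$ and $H^{N,p}(\mathbf{I})$, where
$\mathbf{I}=I_1\times\dots\times I_d$ is a product of open intervals, are
admissible with $Y_\alpha=C_c^\infty(I_\alpha)$.
\item[(b)] If the $V_\alpha$ are Hilbert spaces and $\mathcal{M}_\alpha(x)$ is
the $\alpha$-th matricisation of $x$, then
$(\sum_\alpha\|\mathcal{M}_\alpha(x)\|_{S_p}^p)^{1/p}$ is admissible with
$Y_\alpha=V_\alpha^*$. Here $S_p$ is the Schatten class.
\item[(c)] In \cite{FHN} the $V_\alpha$ are normed and $\|\cdot\|$ dominates
the injective norm. With $Y_\alpha=V_\alpha^*$, condition (A2) then asks in
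addition that the natural map from $\X$ to the injective tensor product be
one-to-one.
\end{enumerate}
\end{example}

The normalised duality mapping $J:\X\to\X^*$ is defined by
$\langle x,Jx\rangle=\|x\|^2=\|Jx\|_*^2$. We use the following standard
consequences of (A1) (see \cite{Cioranescu}). The map $J$ is bijective, and
$K:=J^{-1}$ is the duality mapping of $\X^*$. It is norm-to-weak continuous
and satisfies $K(\lambda y)=\bar\lambda Ky$. For real $s$,
\begin{equation}\label{eq:derivative}
\frac{d}{ds}\,\tfrac12\|x+sh\|^2\Big|_{s=0}=\re\langle h,Jx\rangle,\qquad
\frac{d}{ds}\,\tfrac12\|y+sz\|_*^2\Big|_{s=0}=\re\langle Ky,z\rangle .
\end{equation}
In particular $\|\cdot\|_*^2$ is of class $\mathcal{C}^1$ on every
finite-dimensional subspace.

\subsection{The Tucker manifold and the two projections}

For $v\in\VD$ let $U_\alpha^{\min}(v)\subset V_\alpha$ and
$U_{[\alpha]}^{\min}(v)\subset\mathbf{V}_{[\alpha]}$ be the smallest subspaces
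with $v\in U_\alpha^{\min}(v)\otimes_aU_{[\alpha]}^{\min}(v)$. The Tucker rank
of $v$ is $(\dim U_\alpha^{\min}(v))_{\alpha\in D}$. \emph{From now on,
$\mathfrak{r}=(r_\alpha)$ is the Tucker rank of some non-zero tensor.} We
write $\Mr$ for the set of tensors of rank $\mathfrak{r}$, and $\Mle$ for the
set of those whose rank is at most $\mathfrak{r}$ in each direction. The
algebraic tangent space of $\Mr$ at $v$ is
\begin{equation}\label{eq:tangent}
\Z_0(v)=\ot_{\alpha\in D}U_\alpha^{\min}(v)
+\sum_{\alpha\in D}V_\alpha\otimes_aU_{[\alpha]}^{\min}(v).
\end{equation}
Let $\Z(v)$ be its closure in $\X$. Under the hypotheses of \cite{FHN}, this
is the space called $\Z^{(D)}(v)$ there.

The \emph{metric projection} $\mathcal{P}_vx$ is the minimiser of $\|x-z\|$
over $z\in\Z(v)$. The \emph{generalised projection} $\Pi_vx$ is the minimiser
of $\|z\|^2-2\re\langle z,Jx\rangle$ over $z\in\Z(v)$. By
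\eqref{eq:derivative}, they are the unique points of $\Z(v)$ such that
\begin{equation}\label{eq:projections}
J(x-\mathcal{P}_vx)\in\Z(v)^\perp,\qquad Jx-J\Pi_vx\in\Z(v)^\perp ,
\end{equation}
where $\Z(v)^\perp\subset\X^*$ is the annihilator. The Dirac--Frenkel
reduction of $\dot u=F(t,u)$ is $\dot v=\mathcal{P}_vF(t,v)$, or alternatively
$\dot v=\Pi_vF(t,v)$. Thus two norms give the same reduced equation for every
$F$ exactly when they give the same projections. Both projections vanish
precisely on the \emph{normal cone}
\[
N_v:=K(\Z(v)^\perp)=\{x\in\X:\|x\|=\dist(x,\Z_0(v))\}.
\]
If $\mathcal{P}_v$ is linear, then $N_v$ is a linear subspace.

\subsection{Flat subspaces}

\begin{lemma}\label{lem:interp}
Let the norm be admissible and let $S\subset\YD$ be a finite-dimensional
subspace. Every linear functional on $S$ is the restriction of exactly one
element of $K(S)$.
\end{lemma}

\begin{proof}
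The elements of $\X$ with a given restriction to $S$ form a non-empty closed
affine subspace, which has a unique element $x$ of least norm. By
\eqref{eq:derivative}, $x$ is characterised by the fact that $Jx$ vanishes on
the common kernel of $S$. This means that $Jx\in S$.
\end{proof}

\begin{definition}
A finite-dimensional subspace $S\subset\YD$ is \emph{flat} if $K(S)$ is a
linear subspace. It is a \emph{limit} of the subspaces $S_t$
($0\ne t\in\mathbb{R}$) if $S_t=\spn\{y_1(t),\dots,y_k(t)\}$, where the $y_i$
are polynomial curves in $\YD$ and $y_1(0),\dots,y_k(0)$ is a basis of $S$.
\end{definition}

We use the theorem of Kakutani \cite{Kakutani} for $\K=\mathbb{R}$ and
Bohnenblust \cite{Bohnenblust} for $\K=\mathbb{C}$: \emph{a normed space of
dimension at least three, in which every two-dimensional subspace is the range
of a projection of norm one, is an inner product space.} The link between
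flatness and such projections is due to Calvert \cite{Calvert}.

\begin{lemma}\label{lem:flat}
For an admissible norm the following statements hold.
\begin{enumerate}
\item[(a)] $S$ is flat if and only if $\dim\spn K(S)\le\dim S$. In this case
$\dim K(S)=\dim S$.
\item[(b)] A limit of flat subspaces is flat.
\item[(c)] Let $\mathbf{H}\subset\YD$ be a subspace of dimension at least
three whose two-dimensional subspaces are all flat. Then $\|\cdot\|_*$ is
induced on $\mathbf{H}$ by the inner product $\langle Ky,z\rangle$, and
$K:\mathbf{H}\to\X$ is conjugate-linear.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Restriction to $S$ is a linear map from $\spn K(S)$ to $S'$. By
Lemma~\ref{lem:interp} it maps the subset $K(S)$ bijectively onto $S'$. Hence
it is injective if and only if $K(S)=\spn K(S)$, and (a) follows.

(b) Let $k=\dim S$. Any $k+1$ elements of $K(S)$ are weak limits, as $t\to0$,
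of $k+1$ elements of $K(S_t)$, and these are linearly dependent by (a). If we
normalise the coefficients of the dependence and pass to a subsequence, the
dependence persists in the limit. Now apply (a).

(c) Let $S$ be flat and put
$S^\circ=\{z\in\YD:\langle x,z\rangle=0\text{ for all }x\in K(S)\}$. For
$y\in S$ and $z\in S^\circ$ we have
\[
\|y\|_*^2=\langle Ky,y+z\rangle\le\|y\|_*\|y+z\|_* .
\]
Since $S^\circ$ has codimension $\dim S$, it follows that
$\YD=S\oplus S^\circ$ and that the projection onto $S$ has norm one. By the
theorem just quoted, $\mathbf{H}$ is an inner product space. Its inner product
is $\langle Ky,z\rangle$ by \eqref{eq:derivative}. If $y,y'$ lie in a
two-dimensional subspace $S\subset\mathbf{H}$, then $K(y+y')$ and $Ky+Ky'$
belong to $K(S)$ and have the same restriction to $S$. So they are equal.
\end{proof}

\begin{lemma}\label{lem:eigen}
If every non-zero elementary tensor is an eigenvector of a linear endomorphism
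$T$ of an algebraic tensor product, then $T$ is a multiple of the identity.
\end{lemma}

\begin{proof}
The eigenvalue is constant on each fibre, because a fibre is a linear space of
eigenvectors. One passes from any non-zero elementary tensor to any other by
changing one factor at a time.
\end{proof}

\section{Sums of tangent spaces of the Tucker manifold}
\label{sec:sums}

For a finite-dimensional subspace $S\subset\YD$ put
\[
S_\perp=\{x\in\VD:\langle x,y\rangle=0\text{ for all }y\in S\},\qquad
\mathcal{V}(S)=\{v\in\Mr:\Z_0(v)\subset S_\perp\}.
\]

\begin{definition}
We call $S$ \emph{tangential} if $S_\perp=\sum_{v\in\mathcal{V}(S)}\Z_0(v)$.
We call $S$ \emph{ruled} if $S_\perp$ is the sum of the fibres that it
contains.
\end{definition}

Equivalently, $S$ is tangential (respectively, ruled) if every linear
functional on $\VD$ that vanishes on all the tangent spaces (respectively,
fibres) contained in $S_\perp$ belongs to $S$. The next lemma is the reason
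for the definition.

\begin{lemma}\label{lem:cones}
Let the norm be admissible and let $S$ be tangential. Then
$K(S)=\bigcap_{v\in\mathcal{V}(S)}N_v$. In particular, if all the
$\mathcal{P}_v$ are linear, then $S$ is flat.
\end{lemma}

\begin{proof}
Since $\VD$ is dense in $\X$, we have
$S=\bigcap_{v\in\mathcal{V}(S)}\Z(v)^\perp$ in $\X^*$. Apply the bijection
$K$.
\end{proof}

\begin{proposition}\label{prop:ruled}
Every box is ruled, and every ruled subspace is tangential.
\end{proposition}

\begin{proof}
Let $S\subset\ot_\beta E_\beta$ and let $W_\beta\subset V_\beta$ be the common
kernel of $E_\beta$. Every elementary tensor with a factor in some $W_\beta$
lies in $S_\perp$. So does the fibre through it in any direction other than
$\beta$. If $S$ is the whole box, then these tensors span $S_\perp$. This
proves the first statement.

For the second, put $\Sigma=\sum_{v\in\mathcal{V}(S)}\Z_0(v)$. We show that
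every fibre in $S_\perp$ lies in $\Sigma$. By symmetry it suffices to consider
$V_1\otimes w\subset S_\perp$ with $w=\bigotimes_{\beta\ge2}w_\beta\ne0$.

The spaces $W_\beta$ are infinite-dimensional. So we can choose subspaces
$U_\beta\subset W_\beta$ of dimension $r_\beta$, with $w_\beta\notin U_\beta$
for $\beta\ge2$, and a tensor $v\in\Mr$ with these minimal subspaces. Choose
$0\ne m\in U_{[1]}^{\min}(v)$ and functionals $\lambda_\beta\in U_\beta'$ such
that $\lambda=\bigotimes_{\beta\ge2}\lambda_\beta$ does not vanish at $m$. For
$s\in\K$ the maps
\[
A_\beta(s):U_\beta\to V_\beta,\qquad u\mapsto u+s\lambda_\beta(u)w_\beta ,
\]
are injective. Put $A(s)=\bigotimes_{\beta\ge2}A_\beta(s)$ and
$v_s=(\id\otimes A(s))v$. Then $v_s\in\Mr$, $U_1^{\min}(v_s)=U_1$ and
$U_{[1]}^{\min}(v_s)=A(s)U_{[1]}^{\min}(v)$. For $m'\in U_{[1]}^{\min}(v)$,
\[
A(s)m'=s^{d-1}\lambda(m')\,w+(\text{terms of lower degree in }s),
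\]
and the lower terms are sums of elementary tensors with a factor in some
$W_\beta$. Hence $V_1\otimes_aU_{[1]}^{\min}(v_s)\subset S_\perp$. The other
summands of \eqref{eq:tangent} lie in
$U_1\otimes_a\mathbf{V}_{[1]}\subset S_\perp$. Therefore
$v_s\in\mathcal{V}(S)$ for all $s$.

It follows that, for $a\in V_1$, the polynomial $s\mapsto a\otimes A(s)m$
takes its values in the subspace $\Sigma$. Then its leading coefficient
$\lambda(m)\,a\otimes w$ lies in $\Sigma$ too.
\end{proof}

\bigskip

For $d=2$, a sum of tangent spaces has the form
$W_1\otimes_aV_2+V_1\otimes_aW_2$, so boxes are the only non-zero tangential
subspaces. For $d\ge3$ there are many more.

\begin{lemma}\label{lem:universal}
Assume $d\ge3$. Let $\mathbf{E}=\ot_{\alpha<d}E_\alpha$, with
$E_\alpha\subset Y_\alpha$ non-zero and finite-dimensional, and let
$m_1,\dots,m_k\in\mathbf{E}\otimes_aY_d$. For $u\in V_d$ write
$M_i(u)=m_i(\cdot,u)\in\mathbf{E}$. If
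$M=(M_1,\dots,M_k):V_d\to\mathbf{E}^k$ is surjective, then
$S=\spn\{m_1,\dots,m_k\}$ is ruled.
\end{lemma}

\begin{proof}
Let $\Psi$ be a linear functional on $\VD$ which vanishes on the fibres
contained in $S_\perp$. Restriction to $\mathbf{E}$ defines a surjection
$x\mapsto\bar x$ from $\mathbf{V}_{[d]}$ onto
$\mathbf{E}'=\ot_{\alpha<d}E_\alpha'$, and
$\langle x\otimes u,m_i\rangle=\langle\bar x,M_i(u)\rangle$.

Suppose that $E_\alpha$ annihilates $u_\alpha$ for some $\alpha<d$, or that
$M(u_d)=0$. Then $\bigotimes_\beta u_\beta$ lies in a fibre contained in
$S_\perp$, obtained by letting another factor vary, and $\Psi$ vanishes on it.
Thus $\Psi$ descends to a bilinear form on $\mathbf{E}'\times\mathbf{E}^k$.
That is, there are linear maps $T_i:\mathbf{E}'\to\mathbf{E}'$ with
\[
\Psi(x\otimes u)=\sum_{i=1}^k\langle T_i\bar x,M_i(u)\rangle .
\]

Fix $i$ and an elementary $x$ with $\bar x\ne0$. For $\alpha<d$ let
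$F_\alpha\subset\mathbf{E}'$ be the fibre through $\bar x$ in direction
$\alpha$. Given $e\in\mathbf{E}$ annihilating $F_\alpha$, choose $u$ with
$M_i(u)=e$ and $M_j(u)=0$ for $j\ne i$. The fibre through $x\otimes u$ in
direction $\alpha$ lies in $S_\perp$, so $\langle T_i\bar x,e\rangle=0$. Hence
$T_i\bar x\in F_\alpha$. Since $d\ge3$, this applies to both $\alpha=1$ and
$\alpha=2$, and $F_1\cap F_2=\K\bar x$. Lemma~\ref{lem:eigen} now gives
$T_i=c_i\,\id$, so $\Psi=\sum_ic_im_i\in S$.
\end{proof}

\begin{theorem}\label{th:dense}
If $d\ge3$, then every finite-dimensional subspace of $\YD$ is a limit of
tangential subspaces.
\end{theorem}

\begin{proof}
Let $y_1,\dots,y_k$ be a basis of the subspace, contained in a box
$\ot_\alpha E_\alpha$. Let $(e_j)$ be a basis of
$\mathbf{E}=\ot_{\alpha<d}E_\alpha$. Choose $\zeta_{ij}\in Y_d$ linearly
independent modulo $E_d$, and put
\begin{equation}\label{eq:perturbation}
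y_i(t)=y_i+t\sum_je_j\otimes\zeta_{ij}.
\end{equation}
There are vectors $u\in V_d$ annihilated by $E_d$ for which the numbers
$\zeta_{ij}(u)$ take arbitrary prescribed values. For $t\ne0$ the tensors
$m_i=y_i(t)$ therefore satisfy the hypothesis of Lemma~\ref{lem:universal}.
Their span is tangential by Proposition~\ref{prop:ruled}.
\end{proof}

\section{The Dirac--Frenkel principle for tensors of order at least three}
\label{sec:high}

\subsection{The principle determines the norm}

Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be admissible norms for the same spaces
$Y_\alpha$. We do not assume that they are equivalent. Their completions
$\X_1$ and $\X_2$ are subspaces of $\YD'$, and we give $\X_1\cap\X_2$ the norm
$(\|\cdot\|_1^2+\|\cdot\|_2^2)^{1/2}$. It is reflexive, being a closed
subspace of $\X_1\oplus\X_2$. An index $i$ indicates the norm to which an
object belongs. The two ways of comparing the norms that interest us both lead
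to the following condition.

\begin{enumerate}
\item[(C)] There is a closed subspace $\X_0$ of $\X_1\cap\X_2$, containing
$\VD$, with this property. For all $n\in\X_0$ and $v\in\Mr$ there is
$z\in\X_0$ such that
\[
\|n-z\|_i\le\dist_i(n,\Z_0(v))\qquad(i=1,2),
\]
and $\langle z,y\rangle=0$ for every $y\in\YD$ that vanishes on $\Z_0(v)$.
\end{enumerate}

\begin{lemma}\label{lem:same}
Let $d\ge2$. If \emph{(C)} holds, then $K_1(S)=K_2(S)$ for every tangential
subspace $S$.
\end{lemma}

\begin{proof}
Let $n_1\in K_1(S)$. Some element of $\VD$ has the same restriction to $S$ as
$n_1$. Among the elements of $\X_0$ with this restriction, choose $n$
minimising $\|n\|_1^2+\|n\|_2^2$.

Let $v\in\mathcal{V}(S)$ and take $z$ as in (C). Then $n-z$ has the same
restriction to $S$ as $n$, and
\[
\|n-z\|_i\le\dist_i(n,\Z_0(v))\le\|n\|_i\qquad(i=1,2).
\]
By minimality these are equalities, so $n$ lies in the normal cone at $v$ for
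both norms. Lemma~\ref{lem:cones} gives $n\in K_1(S)\cap K_2(S)$, and
Lemma~\ref{lem:interp} gives $n=n_1$. Thus $K_1(S)\subset K_2(S)$, and the
reverse inclusion follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:blowup}
Assume that for all $x\in\VD$ and $\eta>0$ there is $w\in\Mle$ with
\begin{equation}\label{eq:common}
\|x-w\|_i\le\dist_i(x,\Mle)+\eta\qquad(i=1,2).
\end{equation}
Then \emph{(C)} holds.
\end{lemma}

\begin{proof}
Let $\X_0$ be the closure of $\VD$ in $\X_1\cap\X_2$. The assumption extends
to all $x\in\X_0$, because the distance functions are Lipschitz continuous.
Fix $n\in\X_0$ and $v\in\Mr$. For $\varepsilon>0$ let $w_\varepsilon$ satisfy
\eqref{eq:common} with $x=v+\varepsilon n$ and $\eta=\varepsilon^2$, and put
$z_\varepsilon=(w_\varepsilon-v)/\varepsilon$.

Every $h\in\Z_0(v)$ is the derivative at $\varepsilon=0$ of a polynomial curve
\[
\varepsilon\mapsto\Big(\bigotimes_{\alpha\in D}(\id+\varepsilon L_\alpha)\Big)
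(v+\varepsilon c)\in\Mle ,
\]
where $c\in\ot_\alpha U_\alpha^{\min}(v)$ and the
$L_\alpha:U_\alpha^{\min}(v)\to V_\alpha$ are linear. Comparing
$w_\varepsilon$ with these curves gives
\[
\limsup_{\varepsilon\to0}\|n-z_\varepsilon\|_i\le\dist_i(n,\Z_0(v))
\qquad(i=1,2).
\]
So $z_\varepsilon$ converges weakly in $\X_0$ along some sequence
$\varepsilon\to0$, and its limit $z$ satisfies the inequalities in (C).

Now let $y\in\YD$ vanish on $\Z_0(v)$. Choose a box $\ot_\alpha E_\alpha$
containing $y$ such that $E_\alpha$ separates the points of
$U_\alpha^{\min}(v)$ for each $\alpha$. Let $\pi:\X_0\to\ot_\alpha E_\alpha'$
be the restriction map. Then $\pi v$ has rank $\mathfrak{r}$. The tensors
$\pi w_\varepsilon$ have rank at most $\mathfrak{r}$ and tend to $\pi v$, so
their rank is $\mathfrak{r}$ for small $\varepsilon$.

In finite dimension, the tensors of rank $\mathfrak{r}$ form an embedded
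submanifold with tangent spaces \eqref{eq:tangent}; see \cite{KL2,UV}. (This
holds over either field. The minimal subspaces are column spaces of matrices
of constant rank, so they vary continuously and the usual charts are
homeomorphisms.) Hence
$\pi z=\lim(\pi w_\varepsilon-\pi v)/\varepsilon$ belongs to
$\Z_0(\pi v)=\pi\Z_0(v)$, and $\langle z,y\rangle=0$.
\end{proof}

\begin{theorem}\label{th:determine}
Assume that $d\ge3$, that the $V_\alpha$ are infinite-dimensional, and that
$\|\cdot\|_1$ and $\|\cdot\|_2$ are admissible norms for the same spaces
$Y_\alpha$. For any fixed non-zero Tucker rank $\mathfrak{r}$, the following
statements are equivalent.
\begin{enumerate}
\item[(a)] The two norms are proportional.
\item[(b)] $\mathcal{P}_v^1x=\mathcal{P}_v^2x$ for all $v\in\Mr$ and all
$x\in\X_1\cap\X_2$.
\item[(c)] For all $x\in\VD$ and $\eta>0$ there is $w\in\Mle$ satisfying
\eqref{eq:common}.
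\end{enumerate}
In particular, the norms are proportional if every $x\in\VD$ has a best
approximation in $\Mle$ common to both of them.
\end{theorem}

\begin{proof}
Clearly (a) implies (b) and (c). Statement (b) implies (C), with
$\X_0=\X_1\cap\X_2$ and $z=\mathcal{P}_v^1n$. Statement (c) implies (C) by
Lemma~\ref{lem:blowup}. So assume (C).

If $y\ne0$ and $\K y$ is tangential, then $K_1y$ and $K_2y$ are parallel by
Lemma~\ref{lem:same}. Evaluating them at $y$, we find
\begin{equation}\label{eq:loggrad}
\frac{\langle K_1y,z\rangle}{\|y\|_{*,1}^2}
=\frac{\langle K_2y,z\rangle}{\|y\|_{*,2}^2}\qquad\text{for all }z\in\YD .
\end{equation}
By Theorem~\ref{th:dense} and the continuity of $K_1$ and $K_2$, this identity
holds for every $y\in\YD\setminus\{0\}$. By \eqref{eq:derivative}, it says
that $\log\|y\|_{*,1}-\log\|y\|_{*,2}$ has zero derivative. This function is
therefore constant on each punctured two-dimensional subspace, and hence on
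$\YD\setminus\{0\}$. Since $\YD$ is dense in both dual spaces, (a) follows.
\end{proof}

\subsection{Linearity of the metric projections}

\begin{theorem}\label{th:high}
Assume that $d\ge3$, that the $V_\alpha$ are infinite-dimensional, and that
the norm is admissible. Let $\mathfrak{r}$ be a non-zero Tucker rank. Then
$\mathcal{P}_v$ is linear for every $v\in\Mr$ if and only if $\X$ is a Hilbert
space.
\end{theorem}

\begin{proof}
Orthogonal projections are linear. Conversely, assume that all the
$\mathcal{P}_v$ are linear. Tangential subspaces are flat by
Lemma~\ref{lem:cones}. By Theorem~\ref{th:dense} and Lemma~\ref{lem:flat}(b),
every finite-dimensional subspace of $\YD$ is flat. Lemma~\ref{lem:flat}(c)
shows that $\YD$ is an inner product space. So its closure $\X^*$ is a Hilbert
space, and so is $\X$.
\end{proof}

\begin{example}
The norms of Example~\ref{ex:adm}(b) are invariant under the unitary groups of
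all the factors. For $d=2$ they all give the same linear Dirac--Frenkel
principle (see Theorem~\ref{th:two}). For $d\ge3$, and for any non-zero rank,
different exponents give different principles, and only $p=2$ gives a linear
one. Indeed, on tensors
$\sum_j\sigma_j\,u_j^{(1)}\otimes\dots\otimes u_j^{(d)}$ built from
orthonormal systems, the norm is a multiple of the $\ell^p$-norm of $\sigma$.
\end{example}

\begin{remark}
The proof of Proposition~\ref{prop:ruled} uses only two properties of the
manifold. It is stable under injective linear maps of the minimal subspaces,
and its tangent space at $v$ lies between
$\sum_\alpha V_\alpha\otimes_aU_{[\alpha]}^{\min}(v)$ and $\Z_0(v)$. A
manifold of hierarchical Tucker tensors with fixed ranks at all nodes
\cite{UV} has both properties. Hence Theorem~\ref{th:high} and the equivalence
of (a) and (b) in Theorem~\ref{th:determine} hold for it as well.
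\end{remark}

\subsection{The Hartree--Fock manifold and its bosonic analogue}

Assume that $V_\alpha=V$ and $Y_\alpha=Y$ for all $\alpha$. Let
$\mathfrak{S}_+$ be the symmetriser and $\mathfrak{S}_-$ the antisymmetriser,
and put $\VD^\pm=\mathfrak{S}_\pm\VD$ and $\YD^\pm=\mathfrak{S}_\pm\YD$. Let
$\mathfrak{M}^-$ be the set of non-zero Slater determinants
$u_1\wedge\dots\wedge u_d$, and let $\mathfrak{M}^+$ be the set of non-zero
tensors $\lambda u^{\otimes d}$. Their algebraic tangent spaces are,
respectively,
\[
\sum_{j=1}^du_1\wedge\dots\wedge u_{j-1}\wedge V\wedge u_{j+1}\wedge\dots\wedge u_d
\qquad\text{and}\qquad
\mathfrak{S}_+\big(V\otimes u^{\otimes(d-1)}\big).
\]
Admissible norms, metric projections and tangential subspaces are defined as
before, with $\VD^\pm$, $\YD^\pm$ and $\mathfrak{M}^\pm$ in place of $\VD$,
$\YD$ and $\Mr$.

\begin{proposition}\label{prop:HF}
If $d\ge3$, then every finite-dimensional subspace of $\YD^\pm$ is a limit of
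tangential subspaces.
\end{proposition}

\begin{proof}
Let $y_1,\dots,y_k\in E^{\otimes d}$ be a basis of the subspace, where
$E\subset Y$ is finite-dimensional. Choose injective maps $L_\alpha:E\to Y$
such that the sum $E+L_1E+\dots+L_dE$ is direct. Let $(e_j)$ be a basis of
$E^{\otimes(d-1)}$, and choose $\zeta_{ij}\in Y$ linearly independent modulo
that sum. Put $T_\alpha=\id+tL_\alpha$ and
\[
m_i=\Big(\bigotimes_{\alpha\in D}T_\alpha\Big)y_i
+t\sum_j\Big(\bigotimes_{\alpha<d}T_\alpha\Big)e_j\otimes\zeta_{ij},
\qquad y_i(t)=\mathfrak{S}_\pm m_i .
\]
Then $y_i(0)=y_i$. Fix $t\ne0$ and let $S=\spn\{y_1(t),\dots,y_k(t)\}$. As in
the proof of Theorem~\ref{th:dense}, the $m_i$ span a ruled subspace of $\YD$.

The spaces $F_\alpha=T_\alpha E$ ($\alpha<d$) and
$F_d=T_dE+\spn\{\zeta_{ij}\}$ have a direct sum. So there is a decomposition
$V=A_1\oplus\dots\oplus A_d$ in which $F_\beta$ annihilates $A_\alpha$ for
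$\beta\ne\alpha$. Let $q_\alpha$ be the projections onto the summands. Then
$m_i=m_i\circ\bigotimes_\alpha q_\alpha$.

Let $\Psi$ be a $d$-linear form, of the appropriate symmetry, which vanishes
on all the tangent spaces contained in $S_\perp$. We claim the following.
\begin{enumerate}
\item[(i)] $\Psi$ vanishes on $A_{\alpha_1}\times\dots\times A_{\alpha_d}$
unless the indices are distinct.
\item[(ii)] Let $u_\beta\in A_\beta$ for $\beta\ne\alpha$. If all the $m_i$
vanish on $A_\alpha\otimes\bigotimes_{\beta\ne\alpha}u_\beta$, then so does
$\Psi$.
\end{enumerate}
By (ii), the form $\Psi\circ\bigotimes_\alpha q_\alpha$ vanishes on every
fibre annihilated by the $m_i$, so it is a linear combination of the $m_i$.
The forms $y_i(t)$ also satisfy (i), and they agree with $m_i/d!$ on
$A_1\times\dots\times A_d$. Thus (i) and symmetry give $\Psi\in S$, as
required. It remains to prove the claim.

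\emph{Antisymmetric case.} Suppose that $w=u_1\wedge\dots\wedge u_{d-1}\ne0$
and $w\wedge V\subset S_\perp$. Choose $u_d$ in the common kernel of all the
$F_\alpha$ with $w\wedge u_d\ne0$. The tangent space at $w\wedge u_d$ contains
$w\wedge V$ and lies in $S_\perp$. Hence $\Psi$ vanishes on $w\wedge V$. This
applies whenever two factors of $w$ lie in the same $A_\alpha$, which gives
(i) because $d-1\ge2$. It also applies to the wedge product of the vectors in
(ii).

\emph{Symmetric case.} Write $u_\alpha=q_\alpha u$ and
$p(u)=\Psi(u,\dots,u)$. The tangent space at $u^{\otimes d}$ lies in $S_\perp$
exactly when $u$ is a critical point of all the polynomials
$m_i(u_1,\dots,u_d)$. Every such $u$ is therefore a critical point of $p$.
This applies whenever $u_\alpha=u_\beta=0$ for two distinct indices. So if $p$
has a non-zero component of degrees $(\nu_1,\dots,\nu_d)$ in
$(u_1,\dots,u_d)$, then $\nu_\alpha+\nu_\beta\ge2$ for all $\alpha\ne\beta$.
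Since $\sum_\alpha\nu_\alpha=d\ge3$, all the $\nu_\alpha$ equal $1$. This
gives (i), and $p(u)=d!\,\Psi(u_1,\dots,u_d)$. In the situation of (ii), the
vector $u=\sum_{\beta\ne\alpha}u_\beta$ is a critical point of all the
polynomials $m_i(u_1,\dots,u_d)$, hence of $p$. This is the conclusion of
(ii).
\end{proof}

\begin{theorem}\label{th:HF}
Assume that $d\ge3$ and that $V$ is infinite-dimensional. Two admissible norms
on $\VD^\pm$ (for the same $Y$) are proportional if their metric projections
onto the tangent spaces of $\mathfrak{M}^\pm$ agree on $\X_1\cap\X_2$. For an
admissible norm, these projections are all linear if and only if $\X$ is a
Hilbert space.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:interp}, \ref{lem:flat}, \ref{lem:cones} and~\ref{lem:same}
use neither the tensor structure nor the form of the tangent spaces. Hence the
proofs of Theorem~\ref{th:high} and of (b)$\Rightarrow$(a) in
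Theorem~\ref{th:determine} apply, with Proposition~\ref{prop:HF} in place of
Theorem~\ref{th:dense}.
\end{proof}

\section{The Dirac--Frenkel principle for tensors of order two}
\label{sec:two}

In this section $d=2$. Given inner products on the factors, every tensor has a
singular value decomposition $\sum_j\sigma_j\,a_j\otimes b_j$. A norm is
\emph{unitarily invariant} for these inner products if it depends only on the
singular values $\sigma_j$.

Linearity of the metric projections now gives flatness of the boxes only. In
Sects.~\ref{sec:inner} and~\ref{sec:transport} we assume that the norm is
admissible and that
\begin{equation}\label{eq:boxes}
\text{every box }E\otimes_aF\subset Y_1\otimes_aY_2\text{ is flat.}
\end{equation}

\subsection{An inner product associated with the norm}
\label{sec:inner}

The two-dimensional subspaces of a fibre of $\YD$ are boxes. By
Lemma~\ref{lem:flat}(c), $K(\varphi\otimes\psi)$ is conjugate-linear in
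$\varphi$ and in $\psi$. Hence there is a conjugate-linear map
$\widehat K:\YD\to\X$ which agrees with $K$ on elementary tensors. We define
the sesquilinear form
\[
B(y,z)=\langle\widehat Ky,z\rangle .
\]
On each fibre, $B$ is the inner product that induces $\|\cdot\|_*$.
Orthogonality will refer to $B$. We shall often use the following remark: for
finite-dimensional $S\subset\YD$ and $F\subset Y_2$, the $\varphi\in Y_1$ with
$\varphi\otimes F\perp S$ form a subspace of finite codimension. The same is
true with the factors exchanged.

\begin{lemma}\label{lem:B}
The form $B$ is an inner product on $\YD$, and $\widehat K(S)=K(S)$ for every
box $S$.
\end{lemma}

\begin{proof}
The form $C(y,z)=B(y,z)-\overline{B(z,y)}$ is sesquilinear, and
$C(\varphi\otimes\psi,\varphi'\otimes\psi')$ vanishes when $\varphi=\varphi'$
or $\psi=\psi'$. If $\K=\mathbb{C}$, polarisation gives $C=0$. If
$\K=\mathbb{R}$, this expression is antisymmetric in $(\varphi,\varphi')$ and
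in $(\psi,\psi')$. So $C$ is symmetric, and being also antisymmetric it
vanishes. Thus $B$ is Hermitian.

A box $S$ is flat and is spanned by elementary tensors, so
$\widehat K(S)\subset K(S)$. This has two consequences. First, if $B$ is
non-degenerate on $S$, then $\widehat K(S)=K(S)$ by dimension. Second, by
Lemma~\ref{lem:interp},
\begin{equation}\label{eq:radical}
y\in S\text{ and }y\perp S\quad\Longrightarrow\quad\widehat Ky=0,
\text{ so that }y\perp\YD .
\end{equation}

Let $S=E\otimes_aF$ and let $\varphi_1,\dots,\varphi_k$ be a basis of $E$.
Choose successively $\varphi_1',\dots,\varphi_k'\in Y_1$, linearly independent
modulo $E$, so that the spaces $\varphi_i'\otimes F$ are orthogonal to $S$ and
to each other. Define $L:S\to\YD$ by
$L(\varphi_i\otimes\psi)=\varphi_i'\otimes\psi$. Since $B$ is positive
definite on fibres, $B(Ly,Ly)>0$ for $0\ne y\in S$.

For $s>0$ put $y_s=y+sLy$. The space $S_s=\{y_s:y\in S\}$ is a box, and
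\[
B(y_s,z_s)=B(y,z)+s^2B(Ly,Lz).
\]
If $y_s\perp S_s$, then \eqref{eq:radical} gives $0=B(y_s,Ly)=sB(Ly,Ly)$, so
$y=0$. Hence the displayed form on $S$ is non-degenerate for all $s>0$. It is
positive definite for large $s$, and by continuity of the eigenvalues it is so
for all $s>0$. Letting $s\to0$, we see that $B$ is positive semidefinite on
$S$. As $S$ is arbitrary, the same is true on $\YD$.

Finally, let $y\in S$ satisfy $B(y,y)=0$. By the Cauchy--Schwarz inequality,
$y\perp\YD$. Since $Ky_s\in K(S_s)=\widehat K(S_s)$, we get
$\langle Ky_s,y\rangle=0$ for $s>0$. Letting $s\to0$ gives $\|y\|_*^2=0$. So
$B$ is positive definite, and the last assertion follows.
\end{proof}

\bigskip

By the lemma there is a unique map $G:\YD\to\YD$ with $K=\widehat K\circ G$.
It maps every box continuously into itself. By \eqref{eq:derivative}, along a
$\mathcal{C}^1$ curve in a finite-dimensional subspace we have
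\begin{equation}\label{eq:gradient}
\frac{d}{dt}\,\tfrac12\|y\|_*^2=\re B(Gy,\dot y).
\end{equation}

\subsection{Transport along families of boxes}
\label{sec:transport}

We now move a tensor orthogonally along a moving box. This is the adiabatic
transport of Kato \cite{Kato}. The idea of restricting a norm by means of the
holonomy that preserves it is familiar from Szab\'o's work on Berwald spaces
\cite{Szabo}, and a discrete transport by contractive projections appears in
\cite[Lemma 4.1]{FV}. Adjoints are taken with respect to $B$.

\begin{lemma}\label{lem:transport}
Let $S=E\otimes_aF$ be a box. Let $A(t):S\to\YD$ be a $\mathcal{C}^1$ family
of injective maps into a fixed finite-dimensional subspace, all of the form
$a(t)\otimes\id$ or all of the form $\id\otimes a(t)$. If $c(t)\in S$ solves
the linear equation
\begin{equation}\label{eq:transport}
A^*A\,\dot c+A^*\dot A\,c=0 ,
\end{equation}
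then $\|y\|_*$ and $B(y,y)$ are constant along $y(t)=A(t)c(t)$. Consequently,
if $\|y\|_*^2=B(y,y)$ holds on $E\otimes_aF$, then it holds on
$\tilde E\otimes_aF$ whenever $\dim\tilde E=\dim E$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:transport} says that $\dot y(t)$ is orthogonal to the box
$A(t)S$, which contains $y(t)$ and $Gy(t)$. The first statement follows from
\eqref{eq:gradient}. For the second, join $E$ to $\tilde E$ by a smooth family
$a(t)E$ of subspaces of $E+\tilde E$ of the same dimension. Since $A^*A$ is
invertible, the map $y(0)\mapsto y(1)$ is a linear bijection between the two
boxes, and it preserves both quantities.
\end{proof}

\begin{lemma}\label{lem:loop}
Let $S$ be a box. Let $L_1,L_2:S\to\YD$ be linear maps with ranges orthogonal
to $S$, both of the form $\ell\otimes\id$ or both of the form
$\id\otimes\ell$. Then
\begin{equation}\label{eq:curvature}
B(L_1Gy,L_2y)=B(L_1y,L_2Gy)\qquad\text{for all }y\in S.
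\end{equation}
\end{lemma}

\begin{proof}
Put $L(t)=(\cos t-1)L_1+(\sin t)L_2$ and $A(t)=\id+\varepsilon L(t)$ for
$0\le t\le2\pi$. Then $A^*A=\id+\varepsilon^2L^*L$ and
$A^*\dot A=\varepsilon^2L^*\dot L$. The solution of \eqref{eq:transport} with
$c(0)=y$ therefore satisfies
\[
c(2\pi)=y-\varepsilon^2\int_0^{2\pi}L^*\dot L\,y\,dt+O(\varepsilon^4)
=y-\pi\varepsilon^2(L_1^*L_2-L_2^*L_1)y+O(\varepsilon^4).
\]
Since $A(0)=A(2\pi)=\id$, Lemma~\ref{lem:transport} gives
$\|c(2\pi)\|_*=\|y\|_*$. Expanding to order $\varepsilon^2$, we obtain
$\re B(Gy,(L_1^*L_2-L_2^*L_1)y)=0$. This is the real part of
\eqref{eq:curvature}. If $\K=\mathbb{C}$, replacing $L_2$ by $iL_2$ gives the
imaginary part.
\end{proof}

\bigskip

We call $B$ a \emph{product} if there are inner products $g$ on $Y_1$ and $h$
on $Y_2$ with
$B(\varphi\otimes\psi,\varphi'\otimes\psi')=g(\varphi,\varphi')h(\psi,\psi')$.

\begin{proposition}\label{prop:nonproduct}
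Assume \eqref{eq:boxes}. If $B$ is not a product, then $\|y\|_*^2=B(y,y)$ for
all $y\in\YD$.
\end{proposition}

\begin{proof}
Fix $0\ne\varphi_0\in Y_1$ and let $h$ be the inner product
$B(\varphi_0\otimes\cdot\,,\varphi_0\otimes\cdot)$ on $Y_2$. As $B$ is not a
product, some form $b=B(\varphi_1\otimes\cdot\,,\varphi_2\otimes\cdot)$ is not
a multiple of $h$. This is already so on some finite-dimensional subspace
$F_0\subset Y_2$.

Let $F\supset F_0$ have finite dimension $k$; note that $k\ge2$. Choose
$E\subset Y_1$ of dimension $k$ such that $S=E\otimes_aF$ is orthogonal to
$\varphi_j\otimes F$ for $j=0,1,2$. Then choose $0\ne\psi_0\in Y_2$ with
$E\otimes\psi_0\perp S$, and let
$g=B(\cdot\otimes\psi_0,\cdot\otimes\psi_0)$.

Take a $g$-orthonormal basis $(e_i)$ of $E$ and an $h$-orthonormal basis
$(f_j)$ of $F$. Identify $y=\sum_{i,j}y_{ji}\,e_i\otimes f_j$ with the
$k\times k$ matrix $(y_{ji})$. Let $C$ be the matrix of $b$ on $F$; it is not
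scalar. We apply Lemma~\ref{lem:loop} to three families of maps, in which $i$
and $j$ are arbitrary:
\begin{itemize}
\item $L_1y=\varphi_0\otimes(\text{column }i\text{ of }y)$ and
$L_2y=\varphi_0\otimes(\text{column }j\text{ of }y)$;
\item $L_1y=\varphi_1\otimes(\text{column }i\text{ of }y)$ and
$L_2y=\varphi_2\otimes(\text{column }j\text{ of }y)$;
\item $L_1y=(\text{row }i\text{ of }y)\otimes\psi_0$ and
$L_2y=(\text{row }j\text{ of }y)\otimes\psi_0$.
\end{itemize}
With $z=Gy$, and with ${}^{\mathsf H}$ denoting the conjugate transpose, we
get
\[
z^{\mathsf H}y=y^{\mathsf H}z,\qquad
z^{\mathsf H}Cy=y^{\mathsf H}Cz,\qquad
yz^{\mathsf H}=zy^{\mathsf H}.
\]
If $y$ is invertible, these identities say that $R=zy^{-1}$ is Hermitian and
commutes with $C$ and with $yy^{\mathsf H}$.

Consider the matrices $y=U\Sigma W^{\mathsf H}$, where $U,W$ are unitary,
$\Sigma$ is diagonal with distinct positive entries, and all the off-diagonal
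entries of $U^{\mathsf H}CU$ are non-zero. For such $y$, the matrix
$U^{\mathsf H}RU$ commutes with $\Sigma^2$, so it is diagonal. It also
commutes with $U^{\mathsf H}CU$, so it is scalar.

These matrices $y$ are dense in $S$. Indeed, since $C$ is not scalar, there is
a unit vector $u$ with $Cu\notin\K u$, and hence a unit vector $u'$ with
$u'^{\mathsf H}u=0$ and $u'^{\mathsf H}Cu\ne0$. Take $u'$ and $u$ as two
columns of $U$, changing the sign of one if necessary. This shows that no
off-diagonal entry of $U^{\mathsf H}CU$ vanishes identically on a connected
component of the unitary (or orthogonal) group. The entries are real-analytic
in $U$, so their zero sets are nowhere dense.

Thus $Gy$ is a real multiple of $y$ on a dense subset of $S$. Since
$B(Gy,y)=\|y\|_*^2$, continuity gives
\[
Gy=\frac{\|y\|_*^2}{B(y,y)}\,y\qquad\text{for }0\ne y\in S .
\]
By \eqref{eq:gradient}, the quotient $\|y\|_*^2/B(y,y)$ has zero derivative on
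the connected set $S\setminus\{0\}$. It equals $1$ on elementary tensors, and
hence on all of $S\setminus\{0\}$. By Lemma~\ref{lem:transport}, the same
holds on $\tilde E\otimes_aF$ for every $\tilde E$ of dimension $k$. Every
$y\in\YD$ lies in such a box when $F$ is large enough.
\end{proof}

\begin{proposition}\label{prop:product}
Assume \eqref{eq:boxes}. If $B$ is the product of $g$ and $h$, then $g$ and
$h$ induce by duality inner products on $V_1$ and $V_2$, and $\|\cdot\|$ is
unitarily invariant for them.
\end{proposition}

\begin{proof}
Let $y\in E\otimes_aF$ and let $O:E\to Y_1$ be a $g$-isometry. Choose a
$g$-isometry $\ell:E\to Y_1$ whose range is $g$-orthogonal to $E+OE$. The
family $A(t)=(\cos t\,O+\sin t\,\ell)\otimes\id$ satisfies $A^*A=\id$ and
$A^*\dot A=0$. So Lemma~\ref{lem:transport} gives
$\|(O\otimes\id)y\|_*=\|(\ell\otimes\id)y\|_*$. The same holds with $\id$ in
place of $O$, whence $\|(O\otimes\id)y\|_*=\|y\|_*$. The second factor is
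treated likewise. Therefore $\|y\|_*=\Phi(\sigma(y))$ is a function of the
singular values of $y$ with respect to $g$ and $h$.

Let $H_1$ and $H_2$ be the completions of $(Y_1,g)$ and $(Y_2,h)$, with norms
$|\cdot|$. For $u_\alpha\in V_\alpha$ we have
\[
|\varphi(u_1)\psi(u_2)|\le\|u_1\otimes u_2\|\,\|\varphi\otimes\psi\|_*
=\|u_1\otimes u_2\|\,|\varphi|\,|\psi| .
\]
So $V_\alpha$ embeds in the Hilbert space $H_\alpha^*$, and we give it the
induced inner product.

Any finite subset of $H_1\otimes_aH_2$ can be moved into $\YD$ by isometries
of finite-dimensional subspaces of the factors. Hence $\Phi\circ\sigma$ is a
crossnorm on $H_1\otimes_aH_2$. We now use the density of $\YD$ in $\X^*$, and
approximate the factors of each elementary tensor of $H_1\otimes_aH_2$ by
elements of $Y_1$ and $Y_2$. For $x\in\VD$ this gives
\[
\|x\|=\sup\{|\langle x,y\rangle|:y\in H_1\otimes_aH_2,\ \Phi(\sigma(y))\le1\}.
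\]
The right-hand side is invariant under the unitary groups of $H_1^*$ and
$H_2^*$, so it depends only on the singular values of $x$.
\end{proof}

\subsection{The norms with linear metric projections}

\begin{theorem}\label{th:two}
Assume that $d=2$, that $V_1$ and $V_2$ are infinite-dimensional, and that the
norm is admissible. Let $\mathfrak{r}=(r,r)$ with $r\ge1$. Then
$\mathcal{P}_v$ is linear for every $v\in\Mr$ if and only if at least one of
the following holds.
\begin{enumerate}
\item[(a)] $\X$ is a Hilbert space.
\item[(b)] The norm is unitarily invariant for some inner products on $V_1$
and $V_2$.
\end{enumerate}
In case \emph{(b)}, with $p_\alpha$ the orthogonal projection onto
$U_\alpha^{\min}(v)$,
\begin{equation}\label{eq:KL}
\mathcal{P}_v=p_1\otimes\id+\id\otimes p_2-p_1\otimes p_2 .
\end{equation}
\end{theorem}

\begin{proof}
If all the $\mathcal{P}_v$ are linear, then \eqref{eq:boxes} holds by
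Proposition~\ref{prop:ruled} and Lemma~\ref{lem:cones}. Now
Proposition~\ref{prop:nonproduct} gives (a) if $B$ is not a product, and
Proposition~\ref{prop:product} gives (b) if it is.

Conversely, case (a) is clear, so assume (b). The map $\id-p_\alpha$ is the
mean of the unitary maps $\id$ and $\id-2p_\alpha$. So
$Q=(\id-p_1)\otimes(\id-p_2)$ is a contractive projection on $\VD$, with
kernel $\Z_0(v)$. Its extension to $\X$ has kernel $\Z(v)$. For $z\in\Z(v)$ we
get $\|Qx\|=\|Q(x-z)\|\le\|x-z\|$. Hence $\mathcal{P}_v=\id-Q$, which is
\eqref{eq:KL}.
\end{proof}

\bigskip

Formula \eqref{eq:KL} is the projection of Koch and Lubich \cite{KL1}. The
next result shows that it accounts for every failure of uniqueness in the
linear case.

\begin{corollary}\label{cor:two}
Let $d=2$. Assume that two admissible norms satisfy statement \emph{(b)} of
Theorem~\ref{th:determine}, and that the metric projections of the first are
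linear. Then the norms are proportional, or both are unitarily invariant for
the same inner products on $V_1$ and $V_2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:same}, $K_1(S)=K_2(S)$ for every box $S$. So both norms
satisfy \eqref{eq:boxes}. By Lemma~\ref{lem:B}, the linear map
$\widehat K_1^{-1}\widehat K_2$ preserves every box, and in particular every
line spanned by an elementary tensor. It is scalar by Lemma~\ref{lem:eigen},
so the inner products $B_1$ and $B_2$ are proportional. Apply
Proposition~\ref{prop:nonproduct} or Proposition~\ref{prop:product} to both
norms.
\end{proof}

\begin{example}
Let $1<p<\infty$ and $p\ne2$. In $L^p(\mathbf{I})$ and $H^{N,p}(\mathbf{I})$,
two functions in one fibre with disjoint supports span an isometric copy of
$\ell^p_2$. In both cases of Theorem~\ref{th:two}, however, the fibres are
inner product spaces. Together with Theorem~\ref{th:high}, this shows that the
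Dirac--Frenkel principle in these spaces is nonlinear for every order $d\ge2$
and every non-zero rank.
\end{example}

\section{The generalised projection and the role of the hypotheses}
\label{sec:general}

\subsection{The generalised projection}

For the generalised projection there is no exception in order two.

\begin{theorem}\label{th:general}
Assume that $d\ge2$, that the $V_\alpha$ are infinite-dimensional, and that
the norm is admissible. For any fixed non-zero Tucker rank $\mathfrak{r}$, the
following statements are equivalent.
\begin{enumerate}
\item[(a)] $\X$ is a Hilbert space.
\item[(b)] $\Pi_v$ is linear for every $v\in\Mr$.
\item[(c)] $\Pi_v=\mathcal{P}_v$ for every $v\in\Mr$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b). Since $x-\mathcal{P}_vx\in N_v$, we have
$0=\Pi_v(x-\mathcal{P}_vx)=\Pi_vx-\mathcal{P}_vx$, which is (c).

Assume (c), and let $z\in\Z(v)$ and $n\in N_v$. For real $s$ we have
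$\Pi_v(n+sz)=\mathcal{P}_v(n+sz)=sz$. So \eqref{eq:derivative} and
\eqref{eq:projections} give
\[
\frac{d}{ds}\,\tfrac12\|n+sz\|^2=\re\langle z,J(sz)\rangle=s\|z\|^2 ,
\]
and therefore
\begin{equation}\label{eq:pythagoras}
\|n+z\|^2=\|n\|^2+\|z\|^2 .
\end{equation}
Replace $n$ by $\lambda n$ and differentiate at $\lambda=0$. We find
$\langle n,Jz\rangle=0$. Thus $N_v$ lies in the linear subspace
$\bigcap_{z\in\Z(v)}\ker Jz$, which meets $\Z(v)$ only at $0$. As
$\X=\Z(v)+N_v$, the map $\mathcal{P}_v$ is the linear projection along this
subspace.

By Theorems~\ref{th:high} and~\ref{th:two}, either (a) holds, or $d=2$ and
$\|x\|=\Phi(\sigma(x))$ for some inner products on the factors. In the latter
case take orthonormal sequences $(a_j)$ and $(b_j)$, and put
\[
v=\sum_{j=1}^ra_j\otimes b_j,\qquad z=\sigma_1\,a_1\otimes b_1,\qquad
n=\sum_{j=2}^k\sigma_j\,a_{r+j}\otimes b_{r+j}.
\]
By \eqref{eq:KL} we have $n\in N_v$, so \eqref{eq:pythagoras} reads
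\[
\Phi(\sigma_1,\dots,\sigma_k)^2
=\Phi(1)^2\sigma_1^2+\Phi(\sigma_2,\dots,\sigma_k)^2 .
\]
By induction, the norm is a multiple of the Hilbert--Schmidt norm, and (a)
holds again.
\end{proof}

\begin{proposition}
Let $d\ge2$. Two equivalent admissible norms with $\Pi_v^1=\Pi_v^2$ for all
$v\in\Mr$ are proportional.
\end{proposition}

\begin{proof}
We have $\Pi_vx=\Pi_vx'$ if and only if $Jx-Jx'\in\Z(v)^\perp$. So the map
$T=J_2K_1:\X^*\to\X^*$ satisfies $Ty-Ty'\in S$ whenever $S$ is tangential and
$y-y'\in S$. A line spanned by an elementary tensor $e\in\YD$ is a box. Hence
$T(y+e)-Ty=c(y,e)e$ for some scalar $c(y,e)$.

Let $e'$ be elementary and not in $\K e$. Computing $T(y+e+e')$ in two ways
gives $c(y+e',e)=c(y,e)$. Every element of $\YD$ is a sum of such tensors
$e'$, so $c(y,e)=c(0,e)$ for $y\in\YD$. Thus $T$ is additive on $\YD$. It is
also homogeneous, so Lemma~\ref{lem:eigen} gives $T=c\,\id$ on $\YD$. Then
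$K_1y=\bar cK_2y$, and evaluating at $y$ shows that the dual norms are
proportional on $\YD$.
\end{proof}

\subsection{Two hypotheses that cannot be dropped}

The metric projections depend only on the values of $K$ on the closed cone
\[
\Gamma=\overline{\textstyle\bigcup_{v\in\Mr}\Z(v)^\perp}\subset\X^* .
\]
Let $\X$ be a real Hilbert space, with dual inner product $(\cdot,\cdot)$, and
suppose that $\Gamma\ne\X^*$. Take a unit vector $y_0\notin\Gamma$ and a
smooth function $\chi$, supported near $1$, with $\chi(1)=1$. Put
\[
f(y)=\|y\|_*^2\Big(1+\delta\,\chi\big((y_0,y)^2/\|y\|_*^2\big)\Big),
\qquad f(0)=0.
\]
The perturbation has bounded second derivative away from $0$. For small
$\delta>0$, the function $f$ is therefore strongly convex with Lipschitz
gradient, and $\sqrt f$ is the dual of an equivalent norm satisfying (A1). If
the support of $\chi$ is small enough, then $f=\|\cdot\|_*^2$ near
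$\Gamma\setminus\{0\}$. So the new norm has the same normal cones, and hence
the same linear metric projections. It is not a Hilbert norm, because $f$
agrees with $\|\cdot\|_*^2$ on an open set but not at $y_0$.

Theorems~\ref{th:determine} and~\ref{th:high} thus fail whenever
$\Gamma\ne\X^*$. This happens in the following two situations.

\begin{example}
Let the $V_\alpha$ be real and finite-dimensional. Since
$\Z(\lambda v)=\Z(v)$ for $\lambda\ne0$, the union of the spaces $\Z(v)^\perp$
is a semialgebraic set of dimension at most
$(\dim\Mr-1)+(\dim\VD-\dim\Mr)<\dim\VD$. It is therefore not dense.
\end{example}

\begin{example}
Let $d=3$, $\mathfrak{r}=(1,1,1)$, and let each $V_\alpha$ be the real space
$\ell^2$. Let $U$ be an isometry from the Hilbert tensor product
$\ell^2\otimes\ell^2$ onto $\ell^2$. With $\|\cdot\|_{HS}$ the
Hilbert--Schmidt norm, put
\[
\tau(u_1\otimes u_2\otimes u_3)=\big(U(u_1\otimes u_2),u_3\big),\qquad
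\|x\|^2=\|x\|_{HS}^2+\tau(x)^2 .
\]
This Hilbert norm dominates the injective norm and makes the tensor product
map continuous, as required in \cite{FHN}. Since $\tau$ is unbounded for
$\|\cdot\|_{HS}$, product functionals do not separate the points of $\X$.

For unit vectors $u_\alpha$, the tangent space at $u_1\otimes u_2\otimes u_3$
contains $x=u_1\otimes u_2\otimes U(u_1\otimes u_2)$. Here $\tau(x)=1$ and
$\|x\|=\sqrt2$. So $\tau$ is at distance at least $1/\sqrt2$ from $\Gamma$.
\end{example}

\subsection{Concluding Remarks}

For admissible norms on infinite-dimensional factors, the Dirac--Frenkel
equations for matrices are optimal in all unitarily invariant norms at once,
and these are the only non-Hilbert norms for which the principle is linear.
From order three on, the equations of one norm are never those of a
non-proportional one, so the choice of the norm is part of the reduced model.

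Three problems are not settled here. We have not treated norms that fail (A1),
such as those of $L^1$ or the trace class, for which one would ask about
linear selections of the metric projection. For $d=2$, we have not classified
the pairs of norms with the same \emph{nonlinear} metric projections. Finally,
we have not proved a counterpart of Theorem~\ref{th:two} for symmetric or
antisymmetric tensors of order two.

\end{document}
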